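\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hy}{\hat{y}}
\DeclareMathOperator{\Vol}{Vol}

\title{The Covering Bound for Log-loss via Translation of a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online prediction of binary labels under logarithmic loss. Wu, Heidari, Grama and Szpankowski proved that a class of experts with a global sequential $\alpha$-cover $\CG_\alpha$ admits a predictor with regret at most $2\alpha T+\log|\CG_\alpha|$ over $T$ rounds. Earlier proofs smooth the cover, bound likelihood ratios against the smoothed functions, and then apply a regret bound for Bayesian mixtures or a minimax formula. We prove the theorem, with the same constants and an explicit predictor, from one telescoping sum and one inclusion of sets. The likelihood of an expert is the volume of a box, and passing from the expert to the cover only translates this box. The proof uses no lemmas and applies to approximation errors of any shape.
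\end{abstract}

\section{Introduction}

In sequential probability assignment, a learner plays against nature for $T$ rounds. Round $t$ begins with a feature $\x_t\in\CX$. The learner announces a probability $\hy_t\in[0,1]$ for the label $1$, sees the label $y_t\in\{0,1\}$, and pays
$$
\ell(\hy_t,y_t)=\begin{cases}-\log \hy_t,& y_t=1,\\ -\log(1-\hy_t),& y_t=0.\end{cases}
$$
Its \emph{pointwise regret} against a class of experts $\CH\subset[0,1]^{\CX}$ is
$$
R(\hy^T,y^T,\CH\mid\x^T)=\sum_{t=1}^T\ell(\hy_t,y_t)-\inf_{h\in\CH}\sum_{t=1}^T\ell(h(\x_t),y_t),
$$
and the value of the game is the \emph{sequential minimax regret}
\begin{equation}
\label{eq:value}
r^a_T(\CH)=\sup_{\x_1}\inf_{\hy_1}\sup_{y_1}\cdots\sup_{\x_T}\inf_{\hy_T}\sup_{y_T}R(\hy^T,y^T,\CH\mid\x^T).
\end{equation}

The main theorem of Wu, Heidari, Grama and Szpankowski \cite[Theorem 1]{wu22} bounds $r^a_T(\CH)$ through the size of a cover of $\CH$. The obstacle to such a bound is that $\ell$ is not Lipschitz: two nearby predictions can have very different losses. Our goal is a proof in which the losses of nearby predictions are never compared.

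\paragraph{Main Contributions.}
We read a probability $p$ as a rule that guesses the label $1$ when a threshold $u\in[0,1]$ satisfies $u\le p$. Adding the same number to $p$ and to $u$ leaves the guess unchanged. Hence, if thresholds may range over $[-\alpha,1+\alpha]$, a function within $\alpha$ of an expert reproduces all guesses of that expert \emph{exactly}. The learner can then simply discard every candidate that guesses wrongly. Its regret is at most the logarithm of the volume it starts with, and that volume is $|\CG_\alpha|(1+2\alpha)^T$.

Table~\ref{tab:compare} compares this argument with the two earlier proofs known to us that give the optimal constants. The proof in \cite{wu22} is already short, and it can be shortened by merging its three lemmas. Even then, one has to devise the smoothed functions, estimate their likelihood ratios, and analyze a weighted mixture of them. We keep only the telescoping sum from that analysis. The smoothing formula is not used in our proof, and appears only afterwards, when the volumes are evaluated (Remark~\ref{rem:cost}). In particular, the predictor turns out to be that of \cite{wu22}, and our contribution is the argument. Since the argument treats the $T$ errors as a single vector, it also gives a bound for an arbitrary compact set of errors (Theorem~\ref{th:shape}).

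\begin{table}[ht]
\centering
\small
\caption{Summary of proofs}
\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{2.3cm}|p{5cm}|p{6cm}}
\toprule
\textbf{Proof} & \textbf{From the class to the cover} & \textbf{From the cover to the regret}\\
\midrule
Wu et al.~\cite{wu22} & Smoothed cover and a likelihood ratio bound (their Lemma 4) & Loss of a Bayesian mixture and the finite class bound (their Lemmas 2 and 3)\\
\hline
Liu et al.~\cite{liu24} & Smoothed cover and a likelihood ratio bound & Contextual Shtarkov formula, proved by the minimax theorem and a limiting argument\\
\hline
This paper & The inclusion (\ref{eq:inclusion}) & The telescoping sum (\ref{eq:telescope})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work.}
Covering bounds for log-loss based on clipping predictions away from $0$ and $1$ appear in Cesa-Bianchi and Lugosi \cite[Chapter 9]{cbl06} and, for sequential covers on trees, in Rakhlin and Sridharan \cite{rs15}. Bilodeau, Foster and Roy \cite{bfr20} used self-concordance to prove, non-constructively, a bound of the present form with larger constants. The optimal constants and the smooth truncated Bayesian algorithm are due to Wu et al.~\cite{wu22,wu23}. Liu, Attias and Roy \cite{liu24} later characterized $r^a_T(\CH)$ by contextual Shtarkov sums. They deduced the same bound for covers that may depend on a tree of features, an extension that we do not treat here.

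The tools we use are classical. Discarding candidates that err is the principle of the Halving algorithm \cite{bf72,littlestone88}, and comparison with a uniform threshold is the usual way to simulate a biased coin. Cesa-Bianchi, Freund, Helmbold and Warmuth \cite{cfhw96} obtained mistake bounds by expanding each expert into many variants, one of which never errs. Our identity (\ref{eq:telescope}) is the zero-loss case of Vovk's bound for merging a random pool of predictors \cite{vovk99}. Volumes also enter regret bounds in \cite[Theorem 4]{wu22}, through an enlarged parameter set, and in Mourtada's formula for the Gaussian minimax regret in terms of intrinsic volumes \cite{mourtada23}. The step that we have not seen elsewhere is to enlarge the range of the thresholds, so that the covering error becomes a translation.

\section{Problem Formulation and Preliminaries}

The sets $\CX$ and $\CH$ are nonempty and otherwise arbitrary. We write $[T]=\{1,\dots,T\}$ and $\x^t=(\x_1,\dots,\x_t)$, and $\CX^*$ is the set of finite sequences of features. Logarithms are natural, with $-\log 0=\infty$. For subsets of $\RR^T$ we put $A+K=\{\mathbf a+\mathbf k:\mathbf a\in A,\ \mathbf k\in K\}$, and $A+\bd$ is the translate of $A$ by the vector $\bd$.

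For a finite set $\CG$, we regard $\CG\times\RR^T$ as $|\CG|$ disjoint copies of $\RR^T$. The volume $\Vol(V)$ of a subset $V$ is the sum of its ordinary volumes in these copies. All sets in the proof of Theorem~\ref{th:main} are finite unions of boxes.

\section{Main Results}

We first recall the notion of cover from \cite{wu22}.

\begin{definition}[Global sequential covering]
\label{def:cover}
A set $\CG$ of functions $\CX^*\to[0,1]$ is a global sequential $\alpha$-cover of $\CH$ for the horizon $T$ if, given any $\x^T\in\CX^T$ and $h\in\CH$, some $g\in\CG$ satisfies $|g(\x^t)-h(\x_t)|\le\alpha$ for every $t\in[T]$.
\end{definition}

\paragraph{General Results.}
The following is Theorem 1 of \cite{wu22}, with its algorithmic assertion written out. As there, the algorithm takes the scale $\alpha$ and the cover as input.

\begin{theorem}
\label{th:main}
Let $0<\alpha<1$ and let $\CG_\alpha$ be a finite global sequential $\alpha$-cover of $\CH$. For all $\x^T$ and $y^T$, the predictions of Algorithm~\ref{alg:elim} satisfy
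\begin{equation}
\label{eq:pointwise}
R(\hy^T,y^T,\CH\mid\x^T)\le T\log(1+2\alpha)+\log|\CG_\alpha|.
\end{equation}
Consequently, for any family $(\CG_\alpha)_{0<\alpha<1}$ of global sequential $\alpha$-covers of $\CH$,
\begin{equation}
\label{eq:main}
r^a_T(\CH)\le\inf_{0<\alpha<1}\left\{2\alpha T+\log|\CG_\alpha|\right\}.
\end{equation}
\end{theorem}

\begin{algorithm}[ht]
\caption{Elimination predictor}
\label{alg:elim}
\textbf{Input}: Scale $\alpha$ and finite cover $\CG_\alpha$
\begin{algorithmic}[1]
\State Start with the set of candidates $V_0=\CG_\alpha\times[-\alpha,1+\alpha]^T$.
\For{$t=1,\dots,T$}
\State Observe $\x_t$. A candidate $(g,\bu)$ guesses $1$ if $u_t\le g(\x^t)$, and $0$ otherwise.
\State Let $\hy_t$ be the fraction of $V_{t-1}$, by volume, that guesses $1$.
\State Observe $y_t$. Let $V_t$ consist of the candidates in $V_{t-1}$ that guessed $y_t$.
\EndFor
\end{algorithmic}
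\end{algorithm}

Thresholds below $0$ always give the guess $1$, and thresholds above $1$ always give the guess $0$. Thus every $V_t$ has positive volume, and the algorithm is well defined.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\x^T$ and $y^T$. The probability assigned to $y_t$ is the fraction of $V_{t-1}$ that survives round $t$, so
\begin{equation}
\label{eq:telescope}
\sum_{t=1}^T\ell(\hy_t,y_t)=\sum_{t=1}^T\log\frac{\Vol(V_{t-1})}{\Vol(V_t)}=\log\Vol(V_0)-\log\Vol(V_T).
\end{equation}
Given $h\in\CH$, consider the thresholds with which $h$ guesses every label correctly:
$$
B=\left\{\bu\in[0,1]^T:\ \mathbf 1\{u_t\le h(\x_t)\}=y_t\ \text{ for all } t\in[T]\right\}.
$$
This is a box whose $t$-th side is as long as the probability that $h$ assigns to $y_t$. Take $g\in\CG_\alpha$ as in Definition~\ref{def:cover} and put $\delta_t=g(\x^t)-h(\x_t)$. For $u_t\in[0,1]$ we have $u_t+\delta_t\in[-\alpha,1+\alpha]$, and $u_t+\delta_t\le g(\x^t)$ is the same inequality as $u_t\le h(\x_t)$. Therefore
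\begin{equation}
\label{eq:inclusion}
\{g\}\times(B+\bd)\subset V_T .
\end{equation}
Translation preserves volume, so
$$
-\log\Vol(V_T)\le-\log\Vol(B)=\sum_{t=1}^T\ell(h(\x_t),y_t).
$$
Since $h$ is arbitrary and $\Vol(V_0)=|\CG_\alpha|(1+2\alpha)^T$, equation (\ref{eq:telescope}) gives (\ref{eq:pointwise}).

For (\ref{eq:main}), use these predictions at each infimum in (\ref{eq:value}) and note that $\log(1+2\alpha)\le2\alpha$. Infinite covers contribute $+\infty$ to the right side of (\ref{eq:main}) and can be ignored.
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for the regret bound.

\begin{remark}
\label{rem:cost}
{\rm
Algorithm~\ref{alg:elim} can be run with $O(|\CG_\alpha|)$ function evaluations and arithmetic operations per round. The thresholds $\bu$ with $(g,\bu)\in V_{t-1}$ form a box whose $t$-th side is still all of $[-\alpha,1+\alpha]$, so it is enough to store the volume $v_g$ of this box. The part that guesses $1$ has volume
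$$
v_g'=v_g\cdot\frac{g(\x^t)+\alpha}{1+2\alpha}.
$$
The prediction is $\hy_t=\sum_g v_g'/\sum_g v_g$, and $v_g$ is then replaced by $v'_g$ if $y_t=1$ and by $v_g-v_g'$ if $y_t=0$. The displayed fraction is the smooth truncation of \cite{wu22}. Hence the predictions agree with those of \cite[Algorithm 2]{wu22} under the uniform prior, and our proof establishes the guarantee for that algorithm too.
}
\end{remark}

\begin{remark}
{\rm
The inclusion (\ref{eq:inclusion}) is an equality on the extremal example of \cite{wu22}. Let $\alpha\le 1/2$, let $\CH$ consist of all functions $[T]\to[1/2-\alpha,1/2+\alpha]$, covered by $g\equiv1/2$, and let $\x_t=t$. For each $y^T$, the box of the best expert is a cube of side $1/2+\alpha$, and the $2^T$ translated cubes tile $[-\alpha,1+\alpha]^T$. Nature can force any learner to lose at least $T\log2$ by always choosing a label of probability at most $1/2$. So $r^a_T(\CH)=T\log(1+2\alpha)$ for this class.
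}
\end{remark}

\paragraph{Errors of Arbitrary Shape.}
The condition $|\delta_t|\le\alpha$ served only to keep the translated box among the initial candidates. It can therefore be replaced by a constraint on the whole vector $\bd$.

\begin{theorem}
\label{th:shape}
Let $K\subset\RR^T$ be compact, and let $\CG$ be a finite set of functions $\CX^*\to[0,1]$. Suppose that for every $\x^T$ and $h\in\CH$ there is $g\in\CG$ with $(g(\x^t)-h(\x_t))_{t\in[T]}\in K$. Run Algorithm~\ref{alg:elim} from $V_0=\CG\times([0,1]^T+K)$, predicting $1/2$ whenever $\Vol(V_{t-1})=0$. Then for all $\x^T$, $y^T$ and $h\in\CH$,
$$
\sum_{t=1}^T\ell(\hy_t,y_t)\le\sum_{t=1}^T\ell(h(\x_t),y_t)+\log\Vol\left([0,1]^T+K\right)+\log|\CG|.
$$
\end{theorem}

\begin{proof}
We may assume that the loss of $h$ is finite, that is, $\Vol(B)>0$. Since $B+\bd\subset[0,1]^T+K$, the inclusion (\ref{eq:inclusion}) holds as before. In particular every $V_t$ has positive volume, so (\ref{eq:telescope}) holds as well. The two together give the claim.
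\end{proof}

The cube $K=[-\alpha,\alpha]^T$ gives back (\ref{eq:pointwise}). Errors that are linked across rounds can cost much less.

\begin{example}
{\rm
Suppose that each expert differs from a member of $\CG$ by a constant offset of size at most $\alpha$, so that we may take $K=\{(c,\dots,c):|c|\le\alpha\}$. The set $[0,1]^T+K$ is swept out by a unit cube sliding along the diagonal. Up to null sets, it is the disjoint union of the initial cube and $T$ prisms, one for each leading facet, with base area $1$ and height $2\alpha$. The regret is therefore at most $\log(1+2\alpha T)+\log|\CG|$.
}
\end{example}

\section{Conclusion}

We proved the covering bound of \cite{wu22} by showing that a translate of each expert's box survives elimination. Both terms of the bound come from the volume of the initial set: $\log|\CG_\alpha|$ counts its cubes, and $2\alpha T$ pays for a margin of $\alpha$ at both ends of each of the $T$ sides.

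\end{document}
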